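# Model selection for the mean function of random fields: an exact oracle inequality under second moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean function $g$ of a random field is to be estimated from $n$ independent realizations, the $i$th of which is measured with noise at $N_i$ random points. Take any countable collection of linear spaces, with dimensions $D_m$ and weights $\Delta_m$. We construct an estimator whose integrated risk is, for every $m$, at most the squared distance from $g$ to the $m$th space plus a multiple of $r(D_m+\Delta_m)$, where $r(x)=x/\sum_i\min(N_i,x)$. Only the mean and the variance of the measurements have to be bounded, and the bounds need not be known. Nothing is assumed about the design distribution, the spaces, the sample paths or the $N_i$. The remainder has the optimal order for every choice of the $N_i$. For bounded means, this removes the logarithmic loss, the unobservable penalty and the isotropy restriction from a recent theorem of Comte, Duval, Kassi and Patilea. It also gives adaptation without loss over anisotropic Sobolev classes and inhomogeneous Besov classes. A complementary bound covers unbounded means.

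**MSC2020 subject classifications:** Primary 62G08, 62R10; secondary 62G35.

**Keywords:** Aggregation. Functional data. Heavy tails. Minimax optimality. Oracle inequality.

## 1 Introduction

This paper is about adaptive estimation of the mean of a random field under an independent random design. The observations are

$$Y_{i,j}=g(T_{i,j})+X_i(T_{i,j})+\sigma_\varepsilon(T_{i,j})\varepsilon_{i,j},\qquad 1\le j\le N_i,\quad 1\le i\le n, \tag{1}$$

where the $X_i$ are i.i.d. centered fields, the $T_{i,j}$ are i.i.d. with law $\rho$, and the $\varepsilon_{i,j}$ are measurement errors. Their total number is $N=\sum_iN_i$. Given linear spaces $S_m$ of dimensions $D_m$, one would like to do as well as if the most suitable space were known.

For equal $N_i$ and known smoothness, the optimal rates go back to [6]. Weighting schemes for unequal $N_i$ are compared in [24, 10] and optimized, for local linear smoothers, in [25]. Series estimators are studied in [11, 17], with plug-in adaptation in [11]. Neural networks are treated in [22, 12]. In particular, [12] proves an oracle inequality for one fixed class and given weights, with a leading constant larger than one, for uniformly bounded fields and sub-exponential errors. Model selection under a different dependence structure, a noise shared by all individuals, is considered in [8].

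The closest result is Theorem 3 of Comte, Duval, Kassi and Patilea [7]. Put $B_{n,X}=\max_{i\le n}\|X_i\|_\infty$. Their penalized least-squares estimator has empirical risk at most a constant times

$$\inf_m\Big\{\inf_{h\in S_m}\|h-g\|_\rho^2+\big(\mathbb EB_{n,X}^2+\|\sigma_\varepsilon\|_\infty^2\big)\frac{D_m}N\Big\}+\frac{\sum_iN_i^2}{N^2}+\frac{\mathbb EB_{n,X}^2+\log^2N}N. \tag{2}$$

The spaces must be nested, isotropic and stable for least squares. The design density must be bounded above and below, and the errors need four moments. The penalty contains $B_{n,X}$, which is not observed. The factor $\mathbb EB_{n,X}^2$ is at least of order $\log n$ for a nonzero Gaussian field, and it can be infinite for a field of bounded variance. Finally, $\sum_iN_i^2/N^2$ need not tend to zero.

Our main result, Theorem 1, applies to any countable collection with weights satisfying $\sum_me^{-\Delta_m}\le1$, as in [3]. For an estimator computed from the data and the collection alone, it gives

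$$\mathbb E\|\widehat g-g\|_\rho^2\le\inf_m\Big\{\inf_{h\in S_m}\|h-g\|_\rho^2+\mathfrak C\,r(D_m+\Delta_m)\Big\},\qquad r(x)=\frac{x}{\sum_{i=1}^n(N_i\wedge x)}. \tag{3}$$

Here $\mathfrak C$ depends only on bounds for $|g|$ and for the variance of a measurement. One always has $r(x)\le x/N+\sum_iN_i^2/N^2$, and Theorem 2 shows that $r$ cannot be improved for any $N_1,\dots,N_n$.

Boundedness of $g$ is the one hypothesis that [7] does not make, and it cannot be dropped for general collections. For nested stable collections like those of [7], Proposition 3 removes $B_{n,X}$ from (2) for every square-integrable $g$.

As in [7, 12], we condition on the fields, which makes the observations independent. The conditional variances are then unbounded, which is why those papers need the uniform norms of the fields. Our main tool, Lemma 1, avoids conditional variances. It compares the conditional and unconditional means of $(a(T)+h(T)Y)_+$ simultaneously for all bounded measurable $a$ and $h$, with no entropy term and under second moments only. Lemma 2 shows that this weak comparison suffices to control a trimmed mean. A second difficulty is that the best weighting of the fields changes with the complexity of the model. We handle it by a backward recursion over levels of complexity.

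Several ingredients are borrowed from regression with independent data. On a fixed space we use the predictor of Forster and Warmuth [9], studied under conditional second moments in [15] and as a series estimator in [23]. Aggregation through midpoints comes from [14] and is related to the star algorithm of [1]. Min-max criteria built on robust risk differences appear in [2, 15], and with trimmed means in [16]; see also [13].

Section 2 defines the estimator and states the oracle inequality. Section 3 treats optimality, rates and unbounded means. The proofs are in Section 4, and the Appendix lists the standard inequalities they use.

### Notation and definitions

We write $\|\cdot\|_\rho$ for the norm of $\mathbb L^2(\rho)$ and $R(h)=\|h-g\|_\rho^2$. On $[0,1]^d$, $\|\cdot\|$ is the Lebesgue $\mathbb L^2$-norm. For a random variable, $\|U\|_{(p)}=(\mathbb E|U|^p)^{1/p}$. Clipping at level $b$ is denoted by $[z]_b=(-b)\vee(z\wedge b)$. The letter $C$ stands for numerical constants whose value may change. The constants hidden in $\lesssim$ and $\asymp$ never depend on $n$ or on the $N_i$.

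A *subsample* is the set of observations indexed by a deterministic nonempty set of pairs $(i,j)$. We list it as $(T_q,Y_q)_{1\le q\le\nu}$. It is *$k$-capped* if it contains at most $k$ observations from each field.

## 2 Independent random design

### 2.1 Model and assumptions

The domain $\mathcal T$ is any measurable space, $\rho$ is any probability on it, and the $N_i\ge1$ are deterministic.

**Assumption 1.**

*(i) The fields $X_i$ are i.i.d., jointly measurable and centered.*

*(ii) The $T_{i,j}$ are i.i.d. with law $\rho$, and the $\varepsilon_{i,j}$ are i.i.d. with mean 0 and variance 1. The fields, the design points and the errors are mutually independent.*

*(iii) $\mathbb EX_1^2(t)+\sigma_\varepsilon^2(t)\le\sigma^2$ for all $t\in\mathcal T$, where $0<\sigma<\infty$.*

**Assumption 2.** *$\|g\|_\infty\le B$ for some $B\ge1$.*

None of $\rho,\sigma,B$ is known. Since $1/r(x)=\sum_i(1\wedge N_i/x)$, the function $r$ is continuous and nondecreasing on $[1,\infty)$, and

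$$r(1)=\frac1n,\qquad r(x)\ge\frac xN\vee\frac1n,\qquad r(ax)\le a\,r(x)\quad(a\ge1). \tag{4}$$

The middle relation is an equality when all the $N_i$ are equal. For any weights $w_i$ with sum one, the Cauchy–Schwarz inequality gives

$$r(x)\le\sum_{i=1}^nw_i^2\Big(1+\frac x{N_i}\Big). \tag{5}$$

The right side is the usual variance bound for a weighted estimator with $x$ parameters (compare [25, 12]). For $w_i=N_i/N$ it equals $x/N+\sum_iN_i^2/N^2$. For $w_i$ proportional to $N_i\wedge x$ it is at most $2r(x)$, which motivates the use of capped subsamples.

### 2.2 Risk bound on a fixed model

Let $S$ be a finite-dimensional space of measurable functions and let $\mathcal D$ be a subsample. For $t\in\mathcal T$, put $T_0=t$. Let $H=(H_{qq'})_{0\le q,q'\le\nu}$ be the orthogonal projection of $\mathbb R^{\nu+1}$ onto $\{(h(T_0),\dots,h(T_\nu)):h\in S\}$. The Forster–Warmuth estimator is

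$$\mathsf F(S,\mathcal D)(t)=(1-H_{00})\sum_{q=1}^\nu H_{0q}Y_q.$$

**Proposition 1.** *Let Assumptions 1 and 2 hold. If $\dim S\le D$ and $\mathcal D$ is $k$-capped of size $\nu$, then*

$$\mathbb ER\big(\mathsf F(S,\mathcal D)\big)\le\inf_{h\in S}R(h)+\frac{(2B^2+\sigma^2)D+4\sigma^2(k-1)}\nu.$$

### 2.3 Risk bound for a finite list of candidates

Let $k\ge1$ be an integer and $\nu\ge16k$. For real numbers $z_1,\dots,z_\nu$, let $\mathrm{TM}_k(z_1,\dots,z_\nu)$ be the average of those that remain when the $4k$ largest and the $4k$ smallest are deleted.

Let $\mathcal F$ be a finite nonempty set of bounded measurable functions, and let $\mathcal U=\{(f+f')/2:f,f'\in\mathcal F\}$. For $u\in\mathcal U$ and $f\in\mathcal F$, set

$$Z_q^{u,f}=\{Y_q-u(T_q)\}^2-\{Y_q-f(T_q)\}^2+\tfrac1{20}\{u(T_q)-f(T_q)\}^2.$$

With ties broken in a fixed order, define

$$\mathsf A_k(\mathcal F,\mathcal D)=\arg\min_{u\in\mathcal U}\ \max_{f\in\mathcal F}\ \mathrm{TM}_k\big(Z_1^{u,f},\dots,Z_\nu^{u,f}\big).$$

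**Proposition 2.** *Let Assumption 1 hold and let $\mathcal D$ be $k$-capped of size $\nu\ge16k$. Suppose that $|\mathcal F|\le e^k$, and that $g$ and all elements of $\mathcal F$ are bounded by $b$ in absolute value. Then*

$$\mathbb ER\big(\mathsf A_k(\mathcal F,\mathcal D)\big)\le\min_{f\in\mathcal F}R(f)+C(b^2+\sigma^2)\frac k\nu.$$

For example, with $k$ measurements on each of $n\geq16$ fields, one can compete with $e^k$ candidates at a cost of order $1/n$. This holds however large $k$ is, even if the fields have only two moments.

### 2.4 Procedure and adaptive bound

Let $(S_m)_{m\in\mathcal M}$ be a countable collection of linear spaces of measurable functions, with dimensions $1\le D_m<\infty$ and weights such that $\sum_me^{-\Delta_m}\le1$.

Number the fields so that $N_1\ge\dots\ge N_n$, and put $I_a=\{i\le n:i\equiv a \bmod 3\}$ for $a=1,2,3$. Let $s^*$ be the largest integer $s\ge0$ with $4^s\le n/100$, and let $s^*=-1$ if there is none. For $0\le s\le s^*$, define

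$$k_s=\max\{k\in\mathbb N_{>0}:r(k)\le4^s/n\},\qquad\mathcal M_s=\{m:D_m+\Delta_m\le k_s\}.$$

By (4), $k_s$ is well defined. For $a=1,2$, let $\mathcal D_{a,s}$ consist of the first $N_i\wedge k_s$ observations of each field $i\in I_a$. Choose disjoint subsets of $I_3$ of sizes $\lfloor n2^{-s}/8\rfloor$, $0\le s\le s^*$. Let $\mathcal V_s$ consist of the first observation of each field in the $s$th subset.

**Step 1.** For $0\le s\le s^*$ and $m\in\mathcal M_s$, compute $\widehat g_{m,s}=\mathsf F(S_m,\mathcal D_{1,s})$.

**Step 2.** For $0\le s\le s^*$ and integers $0\le l<2^s$, compute

$$G_{s,l}=\mathsf A_{k_s}\Big(\{0\}\cup\big\{[\widehat g_{m,s}]_{2^l}:m\in\mathcal M_s\big\},\ \mathcal D_{2,s}\Big).$$

**Step 3.** Put $F_{s^*+1}=0$. For $s=s^*,\dots,0$, compute

$$F_s=\mathsf F\big(\operatorname{span}\{F_{s+1},G_{s,0},\dots,G_{s,2^s-1}\},\ \mathcal V_s\big).$$

The estimator is $\widehat g=F_0$.

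**Theorem 1.** *There is a numerical constant $C$ such that, under Assumptions 1 and 2, for all $n$ and all $N_1,\dots,N_n$,*

$$\mathbb E\|\widehat g-g\|_\rho^2\le\inf_{m\in\mathcal M}\Big\{\inf_{h\in S_m}\|h-g\|_\rho^2+C(B^2+\sigma^2)\,r(D_m+\Delta_m)\Big\}+C(B^2+\sigma^2)\frac{\log^2B}n.$$

Since $r\ge1/n$, this is (3) with $\mathfrak C=C(B^2+\sigma^2)(1+\log^2B)$. If $B$ is known, applying the procedure to $Y_{i,j}/B$ and rescaling removes the last term.

**Remark 1.** For a collection with at most one space of each dimension, as in [7], take $\Delta_m=D_m$. By (5), the remainder is then at most of order $D_m/N+\sum_iN_i^2/N^2$.

Much larger collections are allowed. For the spans of all nonempty subsets of $P$ given functions, give weight $j+\log\binom Pj$ to each subset of size $j$. With equal $N_i$, the remainder is of order $j\log(eP/j)/N+1/n$. Thus the cost of the search is divided by the number of measurements, although only $n$ fields are independent.

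**Remark 2.** The estimator combines models and need not belong to any one of them. Its constants have not been tuned for practice. Step 2 enumerates triples of candidates, so it is not computationally efficient for exponentially large collections.

## 3 Rates and optimality

In this section $\mathcal T=[0,1]^d$.

### 3.1 Optimality of the remainder

**Theorem 2.** *Let $\rho$ be uniform. Fix any $N_1,\dots,N_n$, $\sigma>0$, $B\ge1$, and integers $D\ge1$, $J\ge0$. There are $2^J$ spaces $S_m$ of dimension $D$, and Gaussian fields and errors satisfying Assumption 1, such that every estimator $\widetilde g$ satisfies*

$$\sup_{g\in\bigcup_mS_m,\ \|g\|_\infty\le B}\mathbb E\|\widetilde g-g\|_\rho^2\ge\frac1{32}\min\{B^2,\ \sigma^2r(D+J)\}.$$

This collection admits the weights $\Delta_m=J\log2$, and the zero estimator has risk at most $B^2$. So, for fixed $B$ and $\sigma$, Theorem 1 has the right joint dependence on the dimension, the number of models and the $N_i$. Here and below, optimality is over all fields of bounded variance. Smoother fields may allow faster rates when the $N_i$ are unequal.

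### 3.2 Anisotropic and inhomogeneous regularity

We consider two scales of classes, each with an effective regularity $\beta$.

**(a) Anisotropic Sobolev classes.** Let $(\varphi_{\boldsymbol k})_{\boldsymbol k\in\mathbb N_{>0}^d}$ be the tensorized trigonometric basis. For $\boldsymbol\alpha\in(0,\infty)^d$ and $L>0$, the class used in [7] consists of the functions $\sum a_{\boldsymbol k}\varphi_{\boldsymbol k}$ such that

$$\sum_{\boldsymbol k}(2\lfloor k_l/2\rfloor)^{2\alpha_l}a_{\boldsymbol k}^2\le L,\qquad 1\le l\le d.$$

Put $\beta=(\sum_l1/\alpha_l)^{-1}$.

**(b) Besov classes.** Fix an orthonormal basis $\{\psi_{j,a}:j\ge0,\ 1\le a\le d_j\}$ such that, for some $K\ge1$,

$$2^{jd}\le d_j\le K2^{jd},\qquad\Big\|\sum_a|\psi_{j,a}|\Big\|_\infty\le K2^{jd/2}.$$

The usual compactly supported wavelet bases on the cube qualify. For $0<p\le2$, $\alpha>d(1/p-1/2)$ and $L>0$, the class consists of the functions $\sum c_{j,a}\psi_{j,a}$ such that

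$$\Big(\sum_a|c_{j,a}|^p\Big)^{1/p}\le L2^{-j(\alpha+d/2-d/p)},\qquad j\ge0.$$

Put $\beta=\alpha/d$.

**Corollary 1.** *There is one collection of models and weights for which the following holds. Let $\mathcal G$ be any class in (a) or (b), intersected with $\{\|g\|_\infty\le B\}$. Under Assumption 1, if $\rho$ has a density bounded by $\rho_1$, then*

$$\sup_{g\in\mathcal G}\mathbb E\|\widehat g-g\|_\rho^2\lesssim\Psi(\beta):=\inf_{x\ge1}\{x^{-2\beta}+r(x)\}.$$

*Conversely, for uniform $\rho$ and any $N_1,\dots,N_n$, there are Gaussian fields and errors satisfying Assumption 1 for which every estimator has maximal risk $\gtrsim\Psi(\beta)$ on $\mathcal G$. The constants depend only on the parameters of $\mathcal G$, on $\sigma$ and on $\rho_1$.*

Under the balance condition $\sum_iN_i^2/N^2\lesssim1/n$ of [7], (4) and (5) give

$$\Psi(\beta)\asymp N^{-2\beta/(2\beta+1)}+n^{-1}.$$

The anisotropic rate that [7] obtains for known regularity is therefore attained adaptively, with no logarithmic factor and no lower bound on the design density.

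**Remark 3.** Without balance, the gain can be polynomial. Let $\beta\ge1/2$ and $2\beta/(2\beta+1)<\gamma<1$. Give $n^2$ points to one field, $n$ points to $\lfloor n^\gamma\rfloor$ fields, and one point to each of the others. Then $\sum_iN_i^2/N^2\ge1/9$, so (2) does not tend to zero. Equal weights $w_i=1/n$ in (5) lead to the rate $n^{-2\beta/(2\beta+1)}$. Taking $x=n$ shows that $\Psi(\beta)\lesssim n^{-\gamma}$.

### 3.3 Unbounded mean functions

For general collections, Assumption 2 cannot be replaced by the condition $\mathbb Eg^4(T_{1,1})<\infty$ of [7]. Take $\rho(A)=1/(2N)$, the single model spanned by $\mathbf 1_A$, and $g=\pm B\mathbf 1_A$. With probability at least $1/2$ no design point falls in $A$, so any estimator has risk at least $B^2/(4N)$ for one of the two signs. For $B^4=2N$ this is of order $N^{-1/2}$, although $\mathbb Eg^4(T_{1,1})=1$.

For small stable collections, no bound on $g$ is needed, and linear aggregation (see [19]) suffices. Let $N\ge3$, and let $S_1,\dots,S_M$ be subspaces of a finite-dimensional space $S_*$ such that

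$$\|h\|_\infty^2\le\frac N{\log^2N}\|h\|^2,\qquad h\in S_*. \tag{6}$$

If $\max_iN_i>N/2$, put $\check g=0$. Otherwise, add whole fields to a first group until it holds at least $N/4$ observations. The other fields form a second group, which also holds at least $N/4$ observations.

Let $\|\cdot\|_{[a]}$ be the empirical norm of group $a$, and let $\|\cdot\|_N$ be that of the full sample. For a subspace $S\subset S_*$, let $\mathsf L_a(S)$ be the least-squares estimator on $S$ from group $a$ if $\|h\|^2\le N\|h\|_{[a]}^2$ for all $h\in S_*$, and zero otherwise. Put

$$\check g=\mathsf L_2\big(\operatorname{span}\{\mathsf L_1(S_1),\dots,\mathsf L_1(S_M)\}\big).$$

**Proposition 3.** *Let Assumption 1 and (6) hold. Suppose that $g\in\mathbb L^2(\rho)$ and that $\rho$ has a density at least $\rho_0>0$. Then*

$$\mathbb E\|\check g-g\|_\rho^2+\mathbb E\|\check g-g\|_N^2\le C\min_{m\le M}\Big\{\inf_{h\in S_m}R(h)+\sigma^2\frac{D_m+M}N\Big\}+C'\frac{\sum_iN_i^2}{N^2},$$

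*where $C'$ depends only on $\rho_0$, $\sigma$ and $\|g\|_\rho$.*

The nested spaces of [7] satisfy (6) up to dimension $N/\log^2N$. Among these, keep for each $j$ the largest space of dimension at most $2^j$. Then $M\lesssim\log N$, and each space lies in a retained one of at most twice its dimension. Hence (2) holds with $\sigma^2$ in place of $\mathbb EB_{n,X}^2$, under second moments and with no unknown quantity in the estimator. The range of dimensions is smaller than that of [7] by a logarithmic factor.

## 4 Proofs

### 4.1 Proof for a fixed model

*Proof of Proposition 1.* Draw $T_0\sim\rho$ independently of everything else. Put $\eta=H_{00}\in[0,1]$, $a_q=(1-\eta)H_{0q}$ and $\xi_q=Y_q-g(T_q)$. The $\xi_q$ are centered given the design, so the risk equals

$$\mathbb E\Big(g(T_0)-\sum_{q=1}^\nu a_qg(T_q)\Big)^2+\mathbb E\Big(\sum_{q=1}^\nu a_q\xi_q\Big)^2=:\mathbb T_1+\mathbb T_2.$$

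The points $T_0,\dots,T_\nu$ are exchangeable, so $\mathbb E\eta=\mathbb E\operatorname{Tr}(H)/(\nu+1)\le D/\nu$.

For $\mathbb T_1$ we follow [9]. Let $y=(g(T_q))_{0\le q\le\nu}$ and $e=y-Hy$. Then $\sum_{q\ge1}H_{0q}y_q=(1-\eta)y_0-e_0$, whence

$$y_0-\sum_{q\ge1}a_qy_q=\{1-(1-\eta)^2\}y_0+(1-\eta)e_0.$$

By the Cauchy–Schwarz inequality, the square of this quantity is at most $\{1-(1-\eta)^2\}y_0^2+e_0^2\le2\eta B^2+e_0^2$. Moreover,

$$\mathbb Ee_0^2=\frac1{\nu+1}\,\mathbb E\sum_{q=0}^\nu e_q^2\le\inf_{h\in S}R(h).$$

Thus $\mathbb T_1\le\inf_SR+2B^2D/\nu$.

Now expand $\mathbb T_2$. Since $\sum_qa_q^2\le\eta$, the diagonal terms contribute at most $\sigma^2D/\nu$. Pairs from different fields contribute zero. This finishes the proof if $\nu=1$, so let $\nu\ge2$.

Let $X$ be a copy of $X_1$ independent of the design. An ordered pair $q\ne q'$ from the same field contributes

$$\kappa=\mathbb E[a_qa_{q'}X(T_q)X(T_{q'})].$$

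Permuting $T_1,\dots,T_\nu$ permutes the $a_q$, so this expression has the same value for all $q\ne q'$. With $z=(X(T_q))_{0\le q\le\nu}$, it follows that

$$\nu(\nu-1)\kappa\le\mathbb E\Big(\sum_{q\ge1}a_qz_q\Big)^2=\mathbb E\big\{(1-\eta)(Hz)_0-\eta(1-\eta)z_0\big\}^2.$$

By exchangeability and because $H$ is a contraction, $\mathbb E(Hz)_0^2\le\sigma^2$. The right side is therefore at most $(5/4)^2\sigma^2\le2\sigma^2$. There are at most $(k-1)\nu$ ordered pairs from a common field. Together they contribute at most $2\sigma^2(k-1)/(\nu-1)\le4\sigma^2(k-1)/\nu$. □

### 4.2 Proofs for a finite list of candidates

Let $\mathbb E_X$ denote integration over the design and the errors, with the fields held fixed. Let $(T,Y)$ have the unconditional law of one observation.

**Lemma 1.** *Let Assumption 1 hold, and consider a $k$-capped subsample of size $\nu$. There is a random variable $\mathbb W\ge0$, depending only on the fields, with $\mathbb E\mathbb W^2\le25\sigma^2k/\nu$ and the following property. Almost surely, for all bounded measurable functions $a$ and $h$,*

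$$\Big|\frac1\nu\sum_{q=1}^\nu\mathbb E_X\big(a(T_q)+h(T_q)Y_q\big)_+-\mathbb E\big(a(T)+h(T)Y\big)_+\Big|\le\mathbb W\,\|h\|_\rho.$$

*Proof.* Let $w_i$ be the proportion of the subsample that comes from field $i$. Then $\sum_iw_i=1$ and $\sum_iw_i^2\le k/\nu$. Define

$$W(t)=\sup_{x\in\mathbb R,\ \varsigma=\pm1}\Big|\sum_iw_i(\varsigma X_i(t)-x)_+-\mathbb E(\varsigma X_1(t)-x)_+\Big|.$$

By continuity, the supremum may be restricted to rational $x$, so $W$ is jointly measurable. We first show that

$$\mathbb EW^2(t)\le25\sigma^2\sum_iw_i^2\qquad\text{for every }t. \tag{7}$$

Write $\xi_i=X_i(t)$. Let $W_\varsigma$ be the supremum above with $\varsigma$ fixed and $x\ge0$. For $x<0$ we have $(z-x)_+=z-x+(-z-|x|)_+$, and so

$$W(t)\le\Big|\sum_iw_i\xi_i\Big|+\max(W_1,W_{-1}).$$

By symmetrization (A1), with independent random signs $\epsilon_i$,

$$\mathbb EW_1^2\le4\,\mathbb E\sup_{x\ge0}\Big|\sum_i\epsilon_iw_i(\xi_i-x)_+\Big|^2.$$

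Condition on the $\xi_i$, and relabel the indices so that $\xi_1\ge\dots\ge\xi_n$. For $x\ge0$ we can write $(\xi_i-x)_+=c_i(\xi_i)_+$, where $c_i=(1-x/\xi_i)_+$ if $\xi_i>0$ and $c_i=0$ otherwise. Since $1\ge c_1\ge\dots\ge c_n\ge0$, summation by parts gives

$$\sup_{x\ge0}\Big|\sum_i\epsilon_iw_i(\xi_i-x)_+\Big|\le\max_{j\le n}\Big|\sum_{i\le j}\epsilon_iw_i(\xi_i)_+\Big|.$$

By Doob's inequality, the conditional second moment of the right side is at most $4\sum_iw_i^2(\xi_i)_+^2$. Hence $\mathbb EW_1^2\le16\,\mathbb E(X_1(t))_+^2\sum_iw_i^2$. Adding the corresponding bound for $W_{-1}$ gives

$$\mathbb E\max(W_1,W_{-1})^2\le16\sigma^2\sum_iw_i^2.$$

Minkowski's inequality now yields (7).

Put $\mathbb W=\|W\|_\rho$. The moment bound follows from (7) and Fubini's theorem. Also, the fields are almost surely $\rho$-integrable. With $c(t,e)=a(t)+h(t)\{g(t)+\sigma_\varepsilon(t)e\}$ and $P_\varepsilon$ the law of the errors, the difference in the statement equals

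$$\iint\Big\{\sum_iw_i\big(c(t,e)+h(t)X_i(t)\big)_+-\mathbb E\big(c(t,e)+h(t)X_1(t)\big)_+\Big\}\,\rho(dt)\,P_\varepsilon(de).$$

The integrand vanishes where $h(t)=0$. Elsewhere, factoring out $|h(t)|$ shows that its modulus is at most $|h(t)|W(t)$. The Cauchy–Schwarz inequality concludes the proof. □

In the next lemma, the variables $Z_q$ need not be identically distributed or have finite variances.

**Lemma 2.** *Let $Z_1,\dots,Z_\nu$ be independent and integrable, with $\nu\ge16k$. Let $Z$ have mean $\mu$ and variance at most $v^2$. Suppose that*

$$\Big|\frac1\nu\sum_q\mathbb E(\varsigma Z_q-x)_+-\mathbb E(\varsigma Z-x)_+\Big|\le\omega\qquad\text{for all }x\in\mathbb R,\ \varsigma=\pm1. \tag{8}$$

*Then $\|\mathrm{TM}_k(Z_1,\dots,Z_\nu)-\mu\|_{(2k)}\le C\big(v\sqrt{k/\nu}+\omega\big)$.*

*Proof.* By translation we may take $\mu=0$. Put $p=2k$ and $\ell=4k$. Fix $\delta>v\sqrt{\ell/\nu}+\omega$ and let $\tau=20\nu\delta/\ell$. Then $v^2\le\tau\delta$ and $p\tau=10\nu\delta$.

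*The clipped sum.* Using (8) for both signs and the inequality $(|z|-x)_+\le z^2/(4x)$ for $x>0$, we get

$$\frac1\nu\sum_q\mathbb E(|Z_q|-\tau/2)_+\le\frac{v^2}{2\tau}+2\omega\le3\delta. \tag{9}$$

Taking $x=0$ in (8) gives $|\sum_q\mathbb EZ_q|\le2\nu\omega$. With (9), this implies $|\sum_q\mathbb E[Z_q]_\tau|\le5\nu\delta$. Next, for every real $z$,

$$[z]_\tau^2\le2\int_0^\tau(|z|-x)_+\,dx\le z^2.$$

Applying (8) under the integral gives $\sum_q\mathbb E[Z_q]_\tau^2\le\nu(v^2+4\tau\omega)\le5\nu\tau\delta$. By Bernstein's inequality (A2),

$$\Big\|\sum_q[Z_q]_\tau\Big\|_{(p)}\le5\nu\delta+C\big(\sqrt{p\nu\tau\delta}+p\tau\big)\le C\nu\delta. \tag{10}$$

*Comparison with the trimmed sum.* Let $Q$ be the set of the $\nu-2\ell$ retained indices, and let $K_x=\#\{q:|Z_q|>x\}$. For $x>0$, at most $(K_x-\ell)_+$ retained values exceed $x$ in modulus. Therefore

$$\Big|\sum_{q\in Q}Z_q-\sum_{q=1}^\nu[Z_q]_\tau\Big|\le2\ell\tau+\sum_{q\in Q}(|Z_q|-\tau)_+\le2\ell\tau+\int_\tau^\infty(K_x-\ell)_+\,dx. \tag{11}$$

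Let $x=u\tau$ with $u\ge1$. By (9), $\mathbb EK_x\le6\nu\delta/x=0.3\,\ell/u$. Since $K_x$ is a sum of independent indicators,

$$\mathbb E(eu)^{K_x}\le\exp(eu\,\mathbb EK_x)\le e^\ell.$$

For all real $y$ we have $y_+^p\le p^p(eu)^y$. Hence $\mathbb E(K_x-\ell)_+^p\le p^pu^{-\ell}$, that is,

$$\|(K_x-\ell)_+\|_{(p)}\le p\,(\tau/x)^2.$$

By Minkowski's inequality, the right side of (11) has $\mathbb L^p$-norm at most $2\ell\tau+p\tau=50\nu\delta$. Combine this with (10), divide by $|Q|\ge\nu/2$, and let $\delta$ decrease to $v\sqrt{\ell/\nu}+\omega$. □

*Proof of Proposition 2.* Write

$$\widehat\Gamma(u,f)=\mathrm{TM}_k(Z_1^{u,f},\dots,Z_\nu^{u,f}),\qquad\Gamma(u,f)=R(u)-R(f)+\tfrac1{20}\|u-f\|_\rho^2.$$

For a generic observation,

$$Z^{u,f}=(f-u)(T)\Big\{2Y-\tfrac{21}{20}u(T)-\tfrac{19}{20}f(T)\Big\}.$$

This variable has mean $\Gamma(u,f)$ and second moment at most $(16b^2+4\sigma^2)\|u-f\|_\rho^2$.

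Each $\varsigma Z^{u,f}-x$ has the form $a(T)+h(T)Y$ with $\|h\|_\rho=2\|u-f\|_\rho$. Given the fields, the $Z_q^{u,f}$ are independent. By Lemma 1 they satisfy (8) with $\omega=2\mathbb W\|u-f\|_\rho$, where $Z$ has the *unconditional* law of $Z^{u,f}$. Lemma 2 then gives

$$\big(\mathbb E_X|\widehat\Gamma(u,f)-\Gamma(u,f)|^{2k}\big)^{1/(2k)}\le C\|u-f\|_\rho\Big(\sqrt{(b^2+\sigma^2)k/\nu}+\mathbb W\Big).$$

If $\|u-f\|_\rho=0$, both $\widehat\Gamma(u,f)$ and $\Gamma(u,f)$ vanish almost surely. Let $\zeta$ be the maximum of $|\widehat\Gamma(u,f)-\Gamma(u,f)|/\|u-f\|_\rho$ over the other pairs, with $\zeta=0$ if there are none. There are at most $e^{3k}$ pairs, so

$$\mathbb E_X\zeta^2\le(\mathbb E_X\zeta^{2k})^{1/k}\le Ce^3\big\{(b^2+\sigma^2)k/\nu+\mathbb W^2\big\}.$$

Consequently,

$$\mathbb E\zeta^2\le C(b^2+\sigma^2)k/\nu. \tag{12}$$

Since $\zeta y\le y^2/20+5\zeta^2$ for all $y$, every pair satisfies

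$$R(u)-R(f)-5\zeta^2\le\widehat\Gamma(u,f)\le R(u)-R(f)+\tfrac1{10}\|u-f\|_\rho^2+5\zeta^2. \tag{13}$$

It remains to exhibit a good midpoint. Let $f_0$ minimize $R$ on $\mathcal F$. Let $f_1$ minimize $R((f_0+f)/2)+\|f-f_0\|_\rho^2/20$ over $f\in\mathcal F$, and put $u_0=(f_0+f_1)/2$. For every $f\in\mathcal F$, the parallelogram identity gives

$$R(u_0)+\tfrac1{20}\|f_1-f_0\|_\rho^2\le\frac{R(f_0)+R(f)}2-\tfrac15\|f-f_0\|_\rho^2\le R(f)-\tfrac15\|f-f_0\|_\rho^2.$$

Also,

$$\tfrac1{10}\|u_0-f\|_\rho^2\le\tfrac1{20}\|f_1-f_0\|_\rho^2+\tfrac15\|f-f_0\|_\rho^2.$$

These two inequalities and (13) show that $\max_f\widehat\Gamma(u_0,f)\le5\zeta^2$. So $\widehat u=\mathsf A_k(\mathcal F,\mathcal D)$ satisfies

$$R(\widehat u)-R(f_0)\le\widehat\Gamma(\widehat u,f_0)+5\zeta^2\le\max_f\widehat\Gamma(u_0,f)+5\zeta^2\le10\zeta^2.$$

Taking expectations and using (12) completes the proof. □

### 4.3 Proof of the adaptive bound

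*Proof of Theorem 1.* Put $\mathfrak v=B^2+\sigma^2$.

*Sizes of the subsamples.* Let $0\le s\le s^*$ and $c_i=N_i\wedge k_s$. The sequence $(c_i)$ is nonincreasing and bounded by $k_s$, and its sum is $k_s/r(k_s)\ge100k_s$. For $a=1,2$ it follows that

$$|\mathcal D_{a,s}|=\sum_{i\in I_a}c_i\ge\frac13\Big(\sum_{i=1}^nc_i-k_s\Big)\ge\frac{k_s}{4r(k_s)}.$$

Hence

$$|\mathcal D_{a,s}|\ge25k_s,\qquad\frac{k_s}{|\mathcal D_{a,s}|}\le\frac{4^{s+1}}n. \tag{14}$$

Every $m\in\mathcal M_s$ has $\Delta_m\le k_s-1$. So each list in Step 2 has at most $1+e^{k_s-1}\le e^{k_s}$ elements.

If $s^*\ge0$, then $n\ge100$ and $\sum_s\lfloor n2^{-s}/8\rfloor\le n/4\le|I_3|$. Thus the subsamples $\mathcal V_s$ exist. Since $n2^{-s}/8\ge1$, we also have $|\mathcal V_s|\ge n2^{-s}/16$.

*The recursion.* The functions $F_{s+1}$ and $G_{s,l}$ are built from fields that do not contribute to $\mathcal V_s$. Conditionally on them, Proposition 1 applies with $k=1$ and $D=2^s+1$. It gives

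$$\mathbb ER(F_s)\le\min\Big\{\mathbb ER(F_{s+1}),\ \min_{l<2^s}\mathbb ER(G_{s,l})\Big\}+C\mathfrak v\frac{4^s}n.$$

Iterating from level 0 and summing a geometric series, we obtain

$$\mathbb ER(\widehat g)\le\mathbb ER(G_{s,l})+C\mathfrak v\frac{4^s}n,\qquad0\le s\le s^*,\quad0\le l<2^s. \tag{15}$$

Iterating up to $F_{s^*+1}=0$ gives

$$\mathbb ER(\widehat g)\le C\mathfrak v, \tag{16}$$

which also holds when $s^*=-1$.

*Choice of the level.* Fix $m$, and put $x=D_m+\Delta_m$ and $l=\lceil\log_2B\rceil$. Let $s$ be the smallest nonnegative integer such that $4^s\ge n\,r(\lceil x\rceil)$ and $2^s\ge l+1$. By minimality and (4),

$$\frac{4^s}n\le4\max\Big\{r(\lceil x\rceil),\frac{(l+1)^2}n\Big\}\le C\Big\{r(x)+\frac{\log^2B}n\Big\}. \tag{17}$$

If $s>s^*$, then $4^s/n>1/100$, and the required bound follows from (16) and (17).

Suppose that $s\le s^*$. Then $\lceil x\rceil\le k_s$, so $m\in\mathcal M_s$ and $D_m\le k_s$. Proposition 1 and (14) give

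$$\mathbb ER(\widehat g_{m,s})\le\inf_{h\in S_m}R(h)+C\mathfrak v\frac{4^s}n.$$

Since $B\le2^l\le2B$, clipping at $2^l$ does not increase $R$. Apply Proposition 2 with $b=2^l$, conditionally on the observations from $I_1$. With (14), this gives

$$\mathbb ER(G_{s,l})\le\inf_{h\in S_m}R(h)+C\mathfrak v\frac{4^s}n.$$

Insert this into (15), use (17), and take the infimum over $m$. □

### 4.4 Proofs for rates and optimality

Both lower bounds use Assouad's method (see [20, Chapter 2]), with fields that lie in the span of the perturbations.

**Lemma 3.** *Let $\phi_1,\dots,\phi_D$ be orthonormal in $\mathbb L^2(\rho)$, with $\sum_a\phi_a^2\le AD$ for some $A\ge1$. For $\theta\in\{-1,1\}^D$, put*

$$g_\theta=\frac\delta{\sqrt D}\sum_a\theta_a\phi_a,\qquad\text{where }0<\delta^2\le\frac{\sigma^2r(D)}{8A}.$$

*There are Gaussian fields and errors satisfying Assumption 1 such that every estimator $\widetilde g$ satisfies*

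$$2^{-D}\sum_\theta\mathbb E_\theta\|\widetilde g-g_\theta\|_\rho^2\ge\delta^2/4.$$

*Proof.* Take standard Gaussian errors, $\sigma_\varepsilon^2=\sigma^2/2$, and

$$X_i=\frac\sigma{\sqrt{2AD}}\sum_a\xi_{i,a}\phi_a$$

with independent standard Gaussian $\xi_{i,a}$. Assumption 1 holds.

Let $\theta$ and $\theta'$ differ in one coordinate, so that $\|g_\theta-g_{\theta'}\|_\rho^2=4\delta^2/D$. We bound the Kullback–Leibler divergence for the data of field $i$ in two ways. Revealing $X_i$ can only increase it, which gives the bound $4N_i\delta^2/(D\sigma^2)$. On the other hand, these data are obtained from the Gaussian coefficient vector of $g_\theta+X_i$ by a randomization that does not depend on $\theta$. This gives the bound $4A\delta^2/\sigma^2$. The total divergence is therefore at most

$$\frac{4A\delta^2}{\sigma^2}\sum_i\Big(\frac{N_i}D\wedge1\Big)=\frac{4A\delta^2}{\sigma^2r(D)}\le\frac12.$$

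By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $\widetilde\theta_a\in\{-1,1\}$ be the sign of $\langle\widetilde g,\phi_a\rangle_\rho$. Averaged over $\theta$, the probability that $\widetilde\theta_a\ne\theta_a$ is at least $1/4$. Bessel's inequality gives $\|\widetilde g-g_\theta\|_\rho^2\ge(\delta^2/D)\sum_a\mathbf 1\{\widetilde\theta_a\ne\theta_a\}$, and the claim follows. □

*Proof of Theorem 2.* Partition the cube into sets $E_1,\dots,E_{D+J}$ of equal volume. For $m\in\{-1,1\}^J$, let $S_m$ be spanned by $\mathbf 1_{E_1},\dots,\mathbf 1_{E_{D-1}}$ and $\mathbf 1_{E_D}+\sum_{j\le J}m_j\mathbf 1_{E_{D+j}}$.

Apply Lemma 3 to the $D+J$ normalized indicators, with $A=1$ and $\delta^2=\min\{B^2,\sigma^2r(D+J)/8\}$. Each $g_\theta=\delta\sum_a\theta_a\mathbf 1_{E_a}$ is bounded by $B$, and it lies in the space indexed by $m_j=\theta_D\theta_{D+j}$. □

*Proof of Corollary 1.* We give one collection for each scale. Their union, with $\log2$ added to every weight, serves for both. By Theorem 1, (4) and the inequality $\|\cdot\|_\rho^2\le\rho_1\|\cdot\|^2$, the upper bound reduces to the following statement: for each $g\in\mathcal G$ and $x\ge1$, some model satisfies

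$$D_m+\Delta_m\lesssim x,\qquad\inf_{h\in S_m}\|h-g\|^2\lesssim x^{-2\beta}. \tag{18}$$

*Upper bound for (a).* For $\boldsymbol m\in\mathbb N_{>0}^d$, take $S_{\boldsymbol m}=\operatorname{span}\{\varphi_{\boldsymbol k}:\boldsymbol k\le\boldsymbol m\}$ and $\Delta_{\boldsymbol m}=\sum_l\log\{m_l(m_l+1)\}$. Then $\sum_{\boldsymbol m}e^{-\Delta_{\boldsymbol m}}=1$ and $\Delta_{\boldsymbol m}\lesssim D_{\boldsymbol m}$. The squared approximation error is at most $L\sum_lm_l^{-2\alpha_l}$. The choice $m_l=\lceil x^{\beta/\alpha_l}\rceil$ gives (18).

*Upper bound for (b).* We use the construction of [4]. For $J\ge0$, put $n_u=\lfloor2^{Jd}u^{-3}\rfloor$, $u\ge1$. A model of order $J$ is spanned by all basis functions of levels $j\le J$, together with any $n_u$ functions of level $J+u$ for each $u\ge1$. Its dimension is $\lesssim2^{Jd}$. The number $M_J$ of such models satisfies

$$\log M_J=\sum_u\log\binom{d_{J+u}}{n_u}\le\sum_u2^{Jd}u^{-3}\log(2eK2^{ud}u^3)\lesssim2^{Jd}.$$

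Give each of them the weight $\log M_J+(J+1)\log2$.

Removing from a vector $c$ its $n_u$ entries of largest modulus leaves a squared Euclidean norm of at most $\|c\|_{\ell^p}^2(n_u+1)^{1-2/p}$. Hence the best model of order $J$ has squared error at most

$$L^22^{-2J\alpha}\sum_{u\ge1}2^{-2u(\alpha+d/2-d/p)}u^{6/p-3}\lesssim2^{-2J\alpha}.$$

Choosing $J$ with $2^{Jd}\le x<2^{(J+1)d}$ gives (18).

*Lower bounds.* By continuity and (4), some $x_*\ge1$ satisfies $x_*^{-2\beta}=r(x_*)$. Then $\Psi(\beta)\le2r(x_*)$. Put $\delta^2=c\,r(x_*)$ for a small constant $c>0$. In both cases we apply Lemma 3 with a number of functions $D\ge2^{-d}x_*$. Then $r(D)\ge2^{-d}r(x_*)$, so the condition on $\delta$ holds for small $c$.

For (b), take all functions of the level $j$ such that $2^{jd}\le x_*<2^{(j+1)d}$, and $A=K^2$. Then $\|g_\theta\|_\infty\le K\delta$. The coefficients of $g_\theta$ have $\ell^p$-norm

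$$\delta d_j^{1/p-1/2}\le\sqrt c\,K^{1/p-1/2}\,2^{-j(\alpha+d/2-d/p)}.$$

Thus every $g_\theta$ is in $\mathcal G$ when $c$ is small, and the maximal risk is at least $\delta^2/4$.

For (a), take the functions $\varphi_{\boldsymbol k}$, $\boldsymbol k\le\boldsymbol m$, with $m_l=\lfloor x_*^{\beta/\alpha_l}\rfloor$ and $A=2^d$. Here $D\le x_*$. The Sobolev constraints hold for $c\le L$, because $m_l^{2\alpha_l}\delta^2\le c$.

To check the uniform bound, fix an integer $j\ge1/(2\beta)$. The trigonometric polynomial $g_\theta^j$ has at most $(j+1)^dD$ frequencies, so

$$\|g_\theta\|_\infty^{2j}\le(j+1)^dD\int g_\theta^{2j}.$$

By Khintchine's inequality, the average of the right side over $\theta$ is at most $C_{j,d}D\delta^{2j}\le C_{j,d}c^j$, where $C_{j,d}$ depends only on $j$ and $d$. For small $c$, at most a fraction $1/32$ of the $g_\theta$ have uniform norm above 1.

Projecting an estimator onto the $\mathbb L^2$-ball of radius $\delta$ does not increase its loss at any $g_\theta$, and makes that loss at most $4\delta^2$. The exceptional $\theta$ then contribute at most $\delta^2/8$ to the average in Lemma 3. So the maximal risk on $\mathcal G$ is at least $\delta^2/8$. □

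*Proof of Proposition 3.* Put $\pi_N=\sum_iN_i^2/N^2\ge1/N$. If $\max_iN_i>N/2$, then $\pi_N>1/4$ and the claim is immediate. Assume the contrary. By (6) and the definition of $\mathsf L_a$, for every subspace $S$,

$$\|\mathsf L_a(S)\|_\infty^2\le N^2\|\mathsf L_a(S)\|_{[a]}^2\le N^2\|Y\|_{[a]}^2, \tag{19}$$

where $\|Y\|_{[a]}^2$ is the average squared response in group $a$. This proves the claim when $N$ is below any threshold depending only on $\rho_0$. We may therefore take $N$ large.

Every $\rho$-orthonormal family $(\phi_j)$ in $S_*$ satisfies $\sum_j\phi_j^2\le\Lambda:=N/(\rho_0\log^2N)$. In particular, $\dim S_*\le\Lambda$. Let $\nu\ge N/4$ be the size of group $a$, so that $\Lambda\le\nu$ for large $N$. Define

$$\Omega_a=\big\{\tfrac14\|h\|_\rho^2\le\|h\|_{[a]}^2\le4\|h\|_\rho^2\ \text{ for all }h\in S_*\big\}.$$

A single point contributes at most $\|h\|_\rho^2$ to $\|h\|_{[a]}^2$. Applying (A3) to the other $\nu-1$ points gives $\mathbb P(\Omega_a^c\mid T_{i,j})\le N^{-3}$ for every $(i,j)$ and large $N$. Hence

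$$\mathbb E\big[\{Y_{i,j}^2+g^2(T_{i,j})\}\mathbf 1_{\Omega_a^c}\big]\le C'N^{-3}.$$

By (19), the events $\Omega_a^c$ contribute at most $C'/N$ to each risk below.

Let $S\subset S_*$ be deterministic, with $\rho$-orthonormal basis $(\phi_j)$. Let $g_S$ be the projection of $g$ on $S$ in $\mathbb L^2(\rho)$. On $\Omega_a$, and for $N\ge4/\rho_0$, $\mathsf L_a(S)$ is the least-squares estimator. The normal equations give

$$\|\mathsf L_a(S)-g_S\|_\rho^2\le16\sum_j\Big(\frac1\nu\sum_q\phi_j(T_q)\{Y_q-g_S(T_q)\}\Big)^2.$$

Expand the expectation of the sum over $j$. The diagonal terms contribute at most $\{\Lambda R(g_S)+\sigma^2\dim S\}/\nu$. Pairs from different fields contribute zero. Each ordered pair of distinct observations from the same field contributes $\nu^{-2}\sum_j\mathbb E\langle\phi_j,X_1\rangle_\rho^2\le\sigma^2/\nu^2$. Therefore

$$\mathbb ER(\mathsf L_a(S))\le17R(g_S)+64\sigma^2\frac{\dim S}N+C'\pi_N.$$

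Apply this to $S_m$ in the first group. Then apply it in the second group, conditionally on the first, to the span of the $M$ estimators. This proves the bound for $\|\cdot\|_\rho$.

Finally, on $\Omega_1\cap\Omega_2$,

$$\|\check g-g\|_N^2\le8\|\check g-g_{S_m}\|_\rho^2+2\|g_{S_m}-g\|_N^2.$$

Taking expectations gives the bound for the empirical norm. □

## 5 Appendix: standard inequalities

**(A1) Symmetrization** [21, Section 2.3]. Let $U_1,\dots,U_n$ be independent integrable processes with a common countable index set. Let the $\epsilon_i$ be independent uniform signs, independent of the processes. Then

$$\mathbb E\sup_x\Big|\sum_i\{U_i(x)-\mathbb EU_i(x)\}\Big|^2\le4\,\mathbb E\sup_x\Big|\sum_i\epsilon_iU_i(x)\Big|^2.$$

**(A2) Bernstein's inequality in moment form** [5, Chapter 2]. If the $U_q$ are independent with $|U_q|\le\tau$, then for $p\ge2$,

$$\Big\|\sum_q(U_q-\mathbb EU_q)\Big\|_{(p)}\le C\Big\{\Big(p\sum_q\mathbb EU_q^2\Big)^{1/2}+p\tau\Big\}.$$

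**(A3) Matrix Chernoff inequality** [18, Theorem 1.1]. Let $\phi_1,\dots,\phi_D$ be orthonormal in $\mathbb L^2(\rho)$ with $\sum_j\phi_j^2\le\Lambda$, and let $T_1,\dots,T_\nu$ be i.i.d. with law $\rho$. With probability at least $1-2D\exp\{-\nu/(10\Lambda)\}$, all eigenvalues of the matrix $\big(\nu^{-1}\sum_q\phi_j(T_q)\phi_{j'}(T_q)\big)_{j,j'}$ lie in $[1/2,3/2]$.
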